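# Comparing Two Equilibrium Prices in a Linear Arrow-Debreu Market Requires Nearly Quadratic Time under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhury and Mehlhorn used exponentially large equilibrium prices to slow down two combinatorial algorithms for linear Arrow-Debreu markets. We use such prices to obtain instances that are conditionally hard for every algorithm. Assuming the Strong Exponential Time Hypothesis (SETH), no $O(n^{2-\varepsilon})$-time algorithm decides whether two goods have exactly the same equilibrium price, or whether a given agent buys a given good. This holds even if all utilities are 0 or 1 and each of the $n$ agents owns one unit of one good and likes at most two goods. For every fixed $0<\gamma\le 1$, determining a single price ratio to $n^\gamma$ bits requires time $n^{1+\gamma-o(1)}$ under SETH. The same construction shows that comparing prices is P-hard in these markets. With general endowments, it is at least as hard as triangle detection, up to logarithmic factors. We also prove unconditionally that the algorithm of Duan and Mehlhorn can need $\Omega(n^5\log U)$ iterations when the largest utility $U$ is at least $n/4$. In this range the bound is tight and answers a question of Chaudhury and Mehlhorn.

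## 1 Introduction

A linear Arrow-Debreu market consists of $n$ agents and $m$ divisible goods. Agent $i$ owns $w_{ij}\ge0$ units of good $j$ and derives utility $u_{ij}\ge 0$ from each unit of it. The agent *likes* the good if $u_{ij}>0$. All data are integers, and $U$ and $W$ denote the largest utility and the largest endowment. An *equilibrium* is a positive price vector $p$ together with a flow of money $f\ge0$ such that:

a) $\sum_i f_{ij}=\sum_i w_{ij}p_j$ for every good $j$ (the good is sold out);

b) $\sum_j f_{ij}=\sum_j w_{ij}p_j$ for every agent $i$ (the budget is used up);

c) $f_{ij}>0$ only if $j$ maximizes $u_{ij}/p_j$ (money goes to the best goods).

The pairs $(i,j)$ that attain the maximum in c) form the *equality graph*. Draw an arc from agent $i$ to agent $i'$ if $i$ likes a good that $i'$ partly owns. The market is *irreducible* if this digraph is strongly connected. All our markets are irreducible.

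In the *special case*, agent $v$ owns the only unit of good $v$ and nothing else. We then identify agents with goods, so that $p_v$ is both a price and a budget. We call an irreducible market of this kind *simple* if all utilities are 0 or 1, every agent likes at most two goods, and every good is liked by at most two agents. A simple market is just a digraph of bounded degree, in which each vertex passes its money to its cheapest out-neighbors.

Gale [17] characterized the linear markets that have an equilibrium, and Eaves [16] gave a finite algorithm. Jain [21] and Ye [26] obtained polynomial time through convex programming. Building on the balanced flows of Devanur et al. [13], Duan and Mehlhorn [15] solved the special case combinatorially in $O(n^5\log(nU))$ iterations. Duan, Garg and Mehlhorn [14] reduced this to $O(n^4\log(nU))$. Chaudhury and Mehlhorn [8] treated general endowments in time $\tilde O((n+m)^7\log^3(UW))$, and Garg and Végh [18] gave a strongly polynomial algorithm. Markets with 0/1 utilities have recently been used to compute thin flows in dynamic traffic equilibria [12].

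Much less is known about lower bounds. Piecewise linear utilities make the problem PPAD-hard [11], but this says nothing about linear ones. Chaudhury and Mehlhorn [8] constructed linear markets with price ratio $U^{\Omega(n)}$. On these, the algorithms in [15] and [14] perform $\tilde\Omega(n^{4+1/3}\log U)$ and $\Omega(n^4\log U)$ iterations, respectively. They asked whether the first bound can be raised to $\Omega(n^5\log U)$.

Such prices take about $n^2$ bits to write down. That is no obstacle to finding the equality graph or comparing two prices in almost linear time, as is now possible for maximum flow and minimum-cost flow with small integer data [10]. We know of no earlier superlinear lower bound for these tasks that applies to arbitrary algorithms.

**Our Contribution:** We show that exponential price ratios make even a one-bit answer expensive. Running times refer to a word RAM with words of logarithmic length. SETH [20] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no $O(2^{(1-\delta)\nu})$-time algorithm, even with randomization.

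1. Under SETH, deciding whether $p_a=p_b$ in a simple market requires time $n^{2-o(1)}$. So does deciding whether a given agent buys a given good. For fixed $0<\gamma\le1$, computing $p_a/p_b$ to $n^\gamma$ bits requires time $n^{1+\gamma-o(1)}$ (Theorem 6).
2. Detecting a triangle in a $k$-vertex graph reduces to comparing two prices in a general market with $\tilde O(k)$ agents and goods (Theorem 7). A truly subcubic combinatorial algorithm for general markets would therefore give one for Boolean matrix multiplication.
3. Comparing two prices in a simple market is P-hard (Theorem 8).
4. For $U\ge n/4$, the algorithm in [15] can need $\Omega(n^5\log U)$ iterations (Theorem 11).

The first result separates Arrow-Debreu markets from Fisher markets, where budgets are fixed. Consider a Fisher market with 0/1 utilities, unit budgets and unit supplies. Every price is a number of buyers divided by a number of goods. The goods priced above $\lambda$ form the smallest maximizer of $\mu(S)-\lambda|S|$, where $\mu(S)$ counts the buyers who like only goods in $S$. Two prices can thus be compared exactly with logarithmically many minimum cuts, and hence in almost linear time [10].

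Our construction works as follows. A chain of agents that repeatedly halve their money provides amounts of many different orders of magnitude. We inject each amount at a different vertex of a layered graph. Money adds up linearly, so one equilibrium performs almost $n$ graph searches, each in its own block of digits. A second chain aligns the results so that the answer occupies one middle digit. Finally, agents who choose the cheaper of two goods remove the leading digits.

Several ingredients are known. Packing computations into digits is Kronecker substitution. Signed values are stored as differences of nonnegative amounts, as in chemical reaction networks [9]. Digit extraction and the iterated tent map are standard in the theory of neural networks [6, 24]. The passage from satisfiability to a path problem applies Behrend's convexity argument [7] in the manner of [23, 1], and we use it only as a tool. Reductions to short cycles in sparse graphs appear in [22].

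The price differences in our hard instances are exponentially small. The results say nothing about approximating prices to inverse polynomial accuracy, and we prove no quadratic upper bound for all simple markets.

## 2 Evaluating a circuit with a linear Arrow-Debreu market

### 2.1 The Construction

**Circuits:** Let $R=2^r$ with $r\ge1$. A *circuit with damping $R$* is an acyclic directed multigraph whose nodes are called gates and whose arcs are called wires. Every wire has a sign, and every gate has at most $R$ outgoing wires. One gate $c_0$, the *input*, has no incoming wire and has value 1. Any other gate $h$ receives the signal

$$\operatorname{sig}(h)=\frac1R\sum_{\text{wires } g\to h}\pm\operatorname{val}(g),$$

where each term carries the sign of its wire. The gate is either *linear*, with $\operatorname{val}(h)=\operatorname{sig}(h)$, or a *rectifier*, with $\operatorname{val}(h)=\max(0,\operatorname{sig}(h))$.

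Gates that cannot be reached from the input have value zero. We always delete them before building a market.

**Rails and Collectors:** Every gate $g$ gets two agents $g^+$ and $g^-$, its *rails*. The difference of their prices will be the value of $g$. Every gate $g\ne c_0$ also gets two *collectors* $\hat g^+$ and $\hat g^-$. The collector $\hat g^+$ likes $g^+$, and $\hat g^-$ likes $g^-$. If $g$ is a rectifier, then $\hat g^-$ likes $g^+$ as well.

**The Bank:** There are three further agents $o,o',o''$. Agent $o$ likes $c_0^+$ and $o'$, agent $o'$ likes $c_0^-$ and $o''$, and agent $o''$ likes $o$.

**Splitters:** Suppose that $g$ has $k$ outgoing wires. Each rail of $g$ is the root of its own binary tree of agents, in which every inner node likes its two children. To obtain the tree, take the complete binary tree of depth $r$. Keep the root, the $k$ leftmost leaves, their ancestors, and the siblings of all these nodes. This leaves $O(k+r)$ nodes.

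The $k$ chosen leaves are assigned to the outgoing wires. For a positive wire $g\to h$, its leaf below $g^+$ likes $\hat h^+$ and its leaf below $g^-$ likes $\hat h^-$. For a negative wire, the two collectors are exchanged. Every unassigned leaf likes $o$. In particular, if $k=0$, the rail itself likes $o$.

**Bounding the Degree:** Only $o$ and the collectors can be liked by more than two agents, and those agents like nothing else. We route their money through a binary in-tree of new agents, each of whom likes only its parent. This at most doubles the number of agents.

### 2.2 Analysis of the Construction

Three local rules determine all prices.

**Observation 1.** *Every equilibrium of a simple market satisfies the following.*

1. *If all agents who like $v$ like nothing else, then $p_v$ is the sum of their prices.*
2. *If $v$ likes $a$ and $b$, and nobody else likes $a$ or $b$, then $p_a=p_b=p_v/2$.*
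3. *Suppose that $v$ likes only $a$, that $v'$ likes $a$ and $b$, and that nobody else likes $a$ or $b$. Then $v'$ spends $x=\max(0,(p_{v'}-p_v)/2)$ on $a$. Moreover, $p_a=p_v+x$ and $p_b=p_{v'}-x$, so that*
$$p_a-p_b=\max(0,\,p_v-p_{v'}).$$

*Proof.* The first rule follows from a) and b). In the second, $v$ has to buy both goods, so they have the same price by c).

For the third rule, let $x\ge0$ be the amount that $v'$ spends on $a$. Then $p_a=p_v+x$ and $p_b=p_{v'}-x$. Since $v'$ has to buy $b$, condition c) gives $p_b\le p_a$, with equality if $x>0$. This determines $x$. ∎

**Lemma 2.** *Given a circuit with $n_C$ gates, $m_C$ wires and damping $2^r$, the construction yields a simple market with $O(rn_C+m_C)$ agents, in time nearly linear in this bound. Its equilibrium is unique up to scaling. With $p_o=4$, all prices are at most 4 and*

$$p_{g^+}-p_{g^-}=\operatorname{val}(g)\qquad\text{for every gate } g.$$

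*If $g$ is a rectifier, then $\hat g^-$ spends money on $g^+$ if and only if $\operatorname{sig}(g)<0$.*

*Proof.* Every gate is reachable from $c_0$, and every wire feeds both collectors of its head. Hence all agents are reachable from $o$. Every agent likes some good, and the digraph becomes acyclic when the arcs into $o$ are removed. Hence every agent can reach $o$. Thus the market is simple.

Fix $p_o=4$ and process the acyclic digraph in topological order, treating the two goods in rules 2 and 3 together. Observation 1 forces all prices and all payments, which proves uniqueness.

Conversely, the forced prices are positive. The forced payments satisfy b) and c) for all agents, and a) for all goods except possibly $o$. Total spending equals the sum of all prices, so a) holds for $o$ as well. The payments form a circulation all of whose cycles pass through $o$. Therefore no price exceeds $p_o$.

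The rails of the input have prices 2 and 1, so their difference is 1. Consider a gate $h\neq c_0$ and assume the identity for its predecessors. A leaf assigned to a wire has depth $r$, so its price is $1/R$ times the price of its rail. Rule 1 gives

$$p_{\hat h^+}-p_{\hat h^-}=\frac1R\sum_{g\to h}\pm(p_{g^+}-p_{g^-})=\operatorname{sig}(h).$$

The claims for $h$ now follow from rule 1 if $h$ is linear, and from rule 3 if $h$ is a rectifier. ∎

With general endowments, the wires need no agents of their own.

**Lemma 3.** *For a circuit with $n_C$ gates and damping $R$, there is an irreducible market with $2n_C+1$ agents, $2n_C+1$ goods, 0/1 utilities and $W\le R$ whose equilibrium is unique up to scaling. After scaling, $p_{g^+}-p_{g^-}=\operatorname{val}(g)$ for every gate $g$.*

*Proof.* The goods are the rails, with $R$ units each, and a good $z$ with three units. The agents are $o$ and two collectors for every gate, now including $c_0$, which counts as linear. Collectors like rails as before, and $o$ likes only $z$.

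The collectors $\hat c_0^+$ and $\hat c_0^-$ own two units and one unit of $z$, respectively. A positive wire $g\to h$ gives one unit of $g^+$ to $\hat h^+$ and one unit of $g^-$ to $\hat h^-$. For a negative wire, the collectors are exchanged. Agent $o$ owns all remaining units of the rails. Irreducibility follows as in Lemma 2.

Fix $p_z=R$. The rails of $c_0$ then have prices 2 and 1. By induction, the budgets of $\hat h^+$ and $\hat h^-$ differ by $R\operatorname{sig}(h)$. Both rails of $h$ have supply $R$, so the proof of Observation 1 applies to their total values $Rp_{h^+}$ and $Rp_{h^-}$. It determines both prices and gives $p_{h^+}-p_{h^-}=\operatorname{val}(h)$. Finally, $z$ is sold out because the sum of all budgets equals the total value of all goods. ∎

## 3 Lower Bounds for Arbitrary Algorithms

We go through the following *diagonal path problem*. The input is a digraph $H$ with layers $0,\dots,d$, where $d\ge1$ and every arc leads from one layer to the next. It comes with distinct sources $s_1,\dots,s_K$ in layer 0 and distinct sinks $t_1,\dots,t_K$ in layer $d$. The question is whether there is a path from $s_i$ to $t_i$ for some $i$.

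### 3.1 Performing $K$ Searches with One Circuit

Let $R=2^r$ be the smallest power of two that is at least 4 and at least the maximum out-degree of $H$. Put

$$B=d+1+\lceil\log_2K\rceil,\qquad \rho=R^{-B},\qquad L=KBr.$$

Let $P_{ij}$ be the number of paths from $s_i$ to $t_j$. At most $R^d$ paths of length $d$ start at each source, so

$$\rho\sum_{i,j}P_{ij}\le \rho KR^d\le\frac14. \tag{1}$$

**Lemma 4.** *One can construct a circuit with damping $R$, with $|V(H)|+O(L)$ gates and $|E(H)|+O(L)$ wires, in time nearly linear in these bounds. It contains a rectifier $g^*$ with the following property. If $H$ has a diagonal path, then $\operatorname{sig}(g^*)\ge 2^{-O(Lr)}$. Otherwise $\operatorname{sig}(g^*)<0$.*

*Proof.* Gates are linear and wires are positive unless stated otherwise.

*Injecting the scales.* Build a chain $c_0\to c_1\to c_2\to\cdots$, as long as is needed below. Then $\operatorname{val}(c_t)=R^{-t}$. Add a gate for every vertex of $H$, a wire for every arc, and a wire $c_{iB}\to s_i$ for each $i$. The source $s_i$ has value $\rho^i/R$, and therefore

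$$\operatorname{val}(t_j)=R^{-(d+1)}\sum_iP_{ij}\rho^i .$$

*Aligning the results.* Build a second chain $e_1\to\dots\to e_{KB}$ and add a wire $t_j\to e_{jB}$ for each $j$. Then

$$\operatorname{val}(e_{KB})=R^{-(d+2)}\,y,\qquad\text{where}\quad y=\sum_{i,j}P_{ij}\,\rho^{K+i-j}.$$

All exponents are at least one, so $0\le y\le 1/4$ by (1). The coefficient of $\rho^K$ is the number $P=\sum_iP_{ii}$ of diagonal paths.

*Removing the leading digits.* Let $\|x\|$ be the distance from $x$ to the nearest integer. The tent map on $[0,1]$ is

$$T(x)=2\|x\|=2x-2\max(0,2x-1).$$

For every real $x$, the number $2\|x\|$ differs from $2x$ or from $-2x$ by an integer. Hence $T(2\|x\|)=2\|2x\|$, and induction gives $T^{\tau+1}(y)=2\|2^\tau y\|$.

Suppose that a gate $g$ has value $xR^{-t}$ with $x\in[0,1]$. We add three gates:

- a gate $g'$ with one wire from $g$;
- a rectifier $g''$ with two wires from $g$ and one negative wire from $c_t$;
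- a gate with two wires from $g'$ and two negative wires from $g''$.

Their values are $xR^{-t-1}$, $\max(0,2x-1)R^{-t-1}$ and $T(x)R^{-t-2}$.

Starting from $e_{KB}$, we repeat this step $\tau+1$ times, where $\tau=(K-1)Br$. The last gate has value $T^{\tau+1}(y)R^{-t^*}$, with $t^*=d+2\tau+4$. Since $2^\tau=\rho^{-(K-1)}$, we have

$$2^\tau y=\sum_{i,j}P_{ij}\,\rho^{1+i-j}.$$

The terms with $i<j$ are integers. By (1), the terms with $i\ge j$ sum to at most $1/4$, and those with $i>j$ sum to at most $\rho/4$. Consequently

$$2\rho P\le T^{\tau+1}(y)\le 2\rho P+\rho/2. \tag{2}$$

*The output.* The rectifier $g^*$ gets one wire from the last gate and one negative wire from $c_{t^*+B}$. Thus

$$\operatorname{sig}(g^*)=\bigl(T^{\tau+1}(y)-\rho\bigr)R^{-t^*-1}.$$

By (2), this is negative if $P=0$ and at least $R^{-(t^*+B+1)}$ if $P\ge1$.

We have $t^*+B=O(L)$, which gives the bounds on the signal and on the size. A gate $c_t$ has at most four outgoing wires: to $c_{t+1}$, to a source, to a tent step, and to $g^*$. Every other gate outside $H$ has at most three, and a sink has one. So no gate has more than $R$. ∎

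### 3.2 From Satisfiability to Diagonal Paths

A *branching program* of width 5 and length $\ell\ge1$ has five states, including a start state and an accepting state. It consists of instructions $0,\dots,\ell-1$. Each instruction reads one fixed Boolean variable and applies one of two maps to the current state, depending on the value read. The program accepts if it ends in the accepting state.

A CNF formula with $\ell$ literal occurrences yields such a program of length $\ell$. The state records whether an earlier clause has failed and, if none has, whether the current clause is already satisfied.

**Lemma 5.** *Consider a branching program of width 5 and length $\ell=\nu^{O(1)}$ on $\nu=\nu_1+\nu_2$ variables, where $\nu_1\ge\nu_2$. In time $2^{\nu_1+o(\nu)}$ one can construct an instance $H$ that has a diagonal path if and only if the program accepts some assignment. The instance has $K=2^{\nu_2}$, $d=\nu^{O(1)}$ and out-degree at most $2^{\lceil\sqrt\nu\rceil}$.*

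*Proof.* Let $\beta=\lceil\sqrt\nu\rceil$, $D=2^\beta$ and $q=\lceil\nu_1/\beta\rceil$. Store the first $\nu_1$ variables in the bits of a vector $x\in\{0,\dots,D-1\}^q$, and the other $\nu_2$ variables in a vector $z$ of the same format. Every variable is then a fixed bit of a fixed coordinate. Unused bits of $x$ are ignored, and unused bits of $z$ are zero.

The vertices of each layer are the triples $(y,\sigma,\kappa)$, where

$$y\in\{0,\dots,(\ell+1)D\}^q,\qquad \sigma\in\{0,\dots,\ell qD^2\},$$

and $\kappa$ is a state of the program. For each of the $2^{\nu_2}$ vectors $z$, the source is $(z,0,\text{start})$ and the corresponding sink is $(z,0,\text{accept})$.

There are $d=(\ell+1)q$ steps between consecutive layers. They are indexed in lexicographic order by a pass $t\in\{0,\dots,\ell\}$ and a coordinate $i\in\{1,\dots,q\}$. In step $(t,i)$, a vertex has one outgoing arc for each $\xi\in\{0,\dots,D-1\}$, with the following effect.

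- If $t<\ell$, add $\xi$ to $y_i$ and $\xi^2$ to $\sigma$. If instruction $t$ reads a variable stored in coordinate $i$, also execute that instruction on $\kappa$. For this, pretend that $x_i=\xi$ and $z_i=(y_i-t\xi)\bmod D$, where $y_i$ is the value before the addition.
- If $t=\ell$, subtract $\ell\xi$ from $y_i$ and $\ell\xi^2$ from $\sigma$.

Arcs that would leave the permitted ranges are omitted.

Suppose that the program accepts $(x,z)$. Start at the source for $z$ and choose $\xi=x_i$ in every step $(t,i)$. Before pass $t$ we have $y=z+tx$, so all instructions read the correct values. The last pass restores $y=z$ and $\sigma=0$, and all values stay in range. This is a diagonal path.

Conversely, consider a path from the source for $z$ to the sink for $z$. Let $\xi_{ti}$ be its choice in step $(t,i)$, and put $x_i=\xi_{\ell i}$. Since $y$ and $\sigma$ return to their initial values,

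$$\sum_{t<\ell}\xi_{ti}=\ell x_i\quad\text{for all } i,\qquad\qquad \sum_{t<\ell}\sum_i\xi_{ti}^2=\ell\sum_ix_i^2 .$$

It follows that

$$\sum_{t<\ell}\sum_i(\xi_{ti}-x_i)^2=\ell\sum_ix_i^2-2\ell\sum_ix_i^2+\ell\sum_ix_i^2=0 .$$

So $\xi_{ti}=x_i$ throughout, and the path simulates the program on $(x,z)$. It ends in the accepting state.

Finally, $D^q\le2^{\nu_1+\beta}$ and $(\ell+2)^q=2^{O(\sqrt\nu\log\nu)}$. The range of $\sigma$, the number of layers and the out-degree are all $2^{O(\sqrt\nu)}$. This proves the size and time bounds. ∎

### 3.3 Summary

**Theorem 6.** *Assume SETH, and fix $\varepsilon>0$ and $0<\gamma\le1$. The following hold for simple markets with $n$ agents, even if the equilibrium is promised to be unique up to scaling.*

1. *No $O(n^{2-\varepsilon})$-time algorithm decides whether two given goods have the same equilibrium price. The same holds for deciding whether a given agent spends money on a given good, and whether a given pair belongs to the equality graph.*
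2. *No $O(n^{1+\gamma-\varepsilon})$-time algorithm computes the ratio of the equilibrium prices of two given goods with additive error at most $2^{-n^\gamma}$.*

*Proof.* For the first statement, take $\gamma=1$. A $k$-CNF formula on $\nu$ variables has polynomially many distinct clauses, so it gives a branching program of polynomial length. Put

$$\nu_2=\left\lfloor\frac{\gamma\nu}{1+\gamma}\right\rfloor,\qquad \nu_1=\nu-\nu_2\ge\nu_2 .$$

Apply Lemmas 5, 4 and 2 in this order. Here $B$ and $r$ are polynomial in $\nu$, so $L=2^{\nu_2}\nu^{O(1)}$. We obtain a simple market with at most $2^{\nu_1+o(\nu)}$ agents.

Let $a$ and $b$ be the positive and the negative rail of $g^*$, and let $v$ be the collector that likes both. There are two cases.

- If the formula is unsatisfiable, then $p_a=p_b$ and $v$ spends money on $a$.
- If it is satisfiable, then $p_a-p_b\ge2^{-\Lambda}$, for a known integer $\Lambda=2^{\nu_2}\nu^{O(1)}$. Thus $(v,a)$ is not in the equality graph. Since $p_b\le4$, we also have $p_a/p_b\ge1+2^{-\Lambda-2}$.

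Subdivide the arc from $o''$ to $o$ until the number $n$ of agents satisfies $n^\gamma\ge\Lambda+4$. This changes none of the existing prices. An approximation of $p_a/p_b$ with error $2^{-n^\gamma}$ now separates the two cases.

Both $\nu_1$ and $\nu_2/\gamma$ are at most $\nu/(1+\gamma)+1$. Hence $n$ and the construction time are at most $2^{\nu/(1+\gamma)+o(\nu)}$. Any of the excluded algorithms would therefore decide satisfiability in time $O(2^{(1-\delta)\nu})$ with $\delta=\min(\varepsilon,\gamma)/3$. This $\delta$ does not depend on $k$, contradicting SETH. ∎

By Barrington's theorem [5], every Boolean formula can be converted in polynomial time into a branching program of width 5. Theorem 6 therefore also holds under the weaker assumption, considered in [2], that satisfiability of polynomial-size formulas requires time $2^{(1-o(1))\nu}$.

The first statement also follows from the $k$-cycle hypothesis [4], without Lemma 5. That hypothesis excludes detecting directed $k$-cycles in time $O(|E|^{2-\varepsilon})$ with one $\varepsilon>0$ for all $k$. Color-coding [3] reduces $k$-cycle detection to the diagonal path problem: the color classes form the layers, and the first class is repeated as the last layer.

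The exponent 2 is best possible for the markets of Lemma 2. Their prices can be computed in topological order with $O(n)$ additions, comparisons and halvings of $O(n)$-bit numbers.

**Theorem 7.** *Detecting a triangle in a graph with $k$ vertices reduces in time $\tilde O(k^2)$ to comparing two equilibrium prices. The market has $n=O(k\log^2k)$ agents, $n$ goods, 0/1 utilities and $W\le n$. It is irreducible, and its equilibrium is unique up to scaling.*

*Proof.* Let $H$ consist of four copies of the vertex set, with consecutive copies joined according to the edges of the graph. The first and the last copy provide the sources and the sinks. Diagonal paths are closed walks of length three, that is, triangles.

Here $K=k$, $d=3$ and $R\le\max(4,2k)$. Lemma 4 gives a circuit with $O(k\log^2k)$ gates, to which we apply Lemma 3. The first chain alone has at least $KB\ge4k$ gates, so $W\le R\le n$. The rails of $g^*$ have different prices exactly if the graph has a triangle. ∎

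A truly subcubic combinatorial algorithm for triangle detection yields one for Boolean matrix multiplication [25]. Here "combinatorial" has its customary informal meaning of avoiding algebraic fast matrix multiplication. Unless such an algorithm exists, combinatorial algorithms for general markets need time $n^{3-o(1)}$, even with 0/1 utilities and a one-bit output.

**Theorem 8.** *Deciding whether $p_a>p_b$ at the equilibrium of a simple market is P-hard under logarithmic-space reductions, even if the equilibrium is unique up to scaling.*

*Proof.* Evaluating a Boolean circuit of NOR gates with fan-in at most two is P-complete [19]. Constants can be produced by such gates, since a NOR gate without inputs is true. Number the gates $1,\dots,s$ in topological order, with the output last. Let $R$ be the smallest power of two with $R\ge 2s+1$.

Take the chain $c_0\to\dots\to c_s$ and a rectifier $(g,t)$ for all $1\le g,t\le s$. This rectifier has a positive wire from $c_{t-1}$. If $t\ge2$, it also has a negative wire from $(g',t-1)$ for each input $g'$ of $g$.

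By induction on $g$, the following holds for all $t\ge g$: the value of $(g,t)$ is $R^{-t}$ if $g$ is true, and 0 otherwise. Apply Lemma 2 and let $a,b$ be the positive and the negative rail of $(s,s)$. All gates are reachable from $c_0$, so none has to be deleted, and the construction needs only counters of logarithmic length. ∎

## 4 Instances where the algorithm in [15] requires $\Omega(n^5\log U)$ iterations

Chaudhury and Mehlhorn [8, Section 4] asked for markets in which $\Omega(n)$ goods reach prices $U^{\Omega(n)}$ and rise in different iterations. They formed blocks of agents with well-separated surpluses, so that the algorithm works on one block at a time. The separation came from giving the blocks different prime sizes, which limits the number of blocks to about $n^{2/3}$.

We keep their idea of a chain of blocks, but use only two agents per block. An initial stage of the algorithm itself creates the separation.

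**The Algorithm:** We consider the algorithm in [15] with exact arithmetic, as in [8]. It applies to the special case and starts with all prices equal to one. An iteration proceeds as follows.

1. Compute a *balanced flow*. This is a maximum flow of money along the equality graph, within the budgets and the prices, that minimizes the 2-norm of the vector of unspent budgets. These unspent amounts are the *surpluses*.
2. Sort the agents by decreasing surplus. Let $S$ be the shortest nonempty prefix whose last surplus exceeds the next one by a factor greater than $1+1/n$. If there is none, let $S$ contain all agents.
3. Multiply the prices of the goods adjacent to $S$ in the equality graph by a common factor $x\ge1$.

We need only three further facts. The factor $x$ is at most $1+1/(cn^3)$ for a constant $c>0$. The increase stops no later than when a new equality edge appears. The algorithm does not terminate while the total surplus is at least one.

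**The Instance:** Let $K\ge1$, $n=12K$ and $U\ge3K$. The agents are a *crowd* of $10K$ agents, *feeders* $F_1,\dots,F_K$, and *holders* $H_1,\dots,H_K$. Block $i$ consists of $F_i$ and $H_i$. Put

$$q_i=\frac{3K+1-i}{2K},\qquad\text{so that}\qquad \frac32=q_1>q_2>\dots>q_K>1 .$$

The nonzero utilities are as follows.

- Every crowd agent has utility $2Kq_i$ for good $F_i$, and utility $2K$ for every crowd good.
- Agent $F_i$ has utility 1 for good $H_i$.
- Agent $H_i$ has utility $U$ for its own good. If $i>1$, it has utility 1 for good $H_{i-1}$. Agent $H_1$ has utility 1 for every crowd good.

All utilities are integers bounded by $U$. The market is irreducible, since arcs lead from the crowd to every feeder, from $F_i$ to $H_i$, and down the holders to the whole crowd.

A price vector is in *stage 0* if, for some $\lambda\in[2/3,1)$, we have $p_{F_i}=\max(1,\lambda q_i)$ for all $i$ and all other prices are one. The initial vector corresponds to $\lambda=2/3$.

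For $1\le j\le K$, a price vector is in *stage $j$* if

$$p_{F_i}=q_i\ \text{ for all } i,\qquad p_{H_i}=U^i\ \text{ for } i<j,\qquad 1\le p_{H_j}<U^j,$$

and all other prices are one.

Call block $i$ *isolated* if its two agents and the good $H_i$ form a connected component of the equality graph. The total surplus of such a block is $p_{F_i}$. In every stage $p_{F_i}/2\le3/4<p_{H_i}$, so this surplus can be split evenly. In a balanced flow, both agents therefore have surplus $p_{F_i}/2$.

**Observation 9.** *An iteration that starts in stage 0 ends in stage 0, or in stage 1 with $p_{H_1}=1$.*

*Proof.* A crowd agent gets utility $2K\min(q_i,1/\lambda)$ per unit of money from good $F_i$, and $2K$ from a crowd good. Its best goods are thus the $F_i$ with $\lambda q_i\ge1$. Their total price is at most $3K/2$. So all crowd agents have the same surplus, and it is at least $17/20$.

All blocks are isolated, and their agents have surplus at most $3/4$. Since $17/15>1+1/n$, the set $S$ is the crowd.

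The iteration multiplies the prices of the crowd's best goods by $x$. It stops no later than when $x\lambda q_i=1$ for a further $i$, or when $x\lambda=1$, because new equality edges appear at these points. Its effect is therefore to replace $\lambda$ by $x\lambda\le1$. ∎

**Observation 10.** *An iteration that starts in stage $j\ge1$ changes only the price of $H_j$, and raises it to at most $U^j$.*

*Proof.* The crowd has equality edges to all feeder goods and all crowd goods. For $i<j$, agent $H_i$ has equality edges to all goods that it likes. The blocks $j,\dots,K$ are isolated.

We show that the agents outside these blocks can spend all their money. Let $Q=q_1+\dots+q_K\le3K/2$. For $i\le j$, let $Q_i=q_i+\dots+q_{j-1}$, so that $Q_j=0$. Use the following payments.

- The crowd buys all feeder goods and spends its remaining $10K-Q$ on crowd goods.
- For $i<j$, agent $F_i$ spends $q_i$ on good $H_i$.
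- For $i<j$, agent $H_i$ spends $U^i-Q_i\ge0$ on its own good. It spends $Q_i$ on good $H_{i-1}$, or on crowd goods if $i=1$.

For $i<j$, good $H_i$ receives $q_i+(U^i-Q_i)+Q_{i+1}=U^i$. The crowd goods receive $10K-Q+Q_1\le10K$ in total, which can be spread evenly over them. The payments are thus feasible, and all these agents have surplus zero in every maximum flow.

The only positive surpluses are $q_j/2>\dots>q_K/2$, each held by the two agents of a block. If $j<K$, then

$$\frac{q_j}{q_{j+1}}=1+\frac1{3K-j}>1+\frac1n .$$

Hence $S$ is block $j$, and its only neighbor is good $H_j$. When the price of this good reaches $U^j$, agent $H_j$ gains a new equality edge. ∎

**Theorem 11.** *For every $n$ divisible by 12 and every integer $U\ge n/4$, there is an irreducible instance of the special case, with $n$ agents and largest utility $U$, on which the algorithm in [15] performs $\Omega(n^5\log U)$ iterations.*

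*Proof.* Block $K$ is isolated in every stage, so the total surplus is at least one and the algorithm cannot terminate. By Observations 9 and 10, it passes through the stages $0,1,\dots,K$ in order.

In stage $j\ge1$, the price of $H_j$ grows from 1 to $U^j$, by a factor of at most $1+1/(cn^3)$ per iteration. This takes at least $cn^3j\ln U$ iterations. The total is at least

$$cn^3\ln U\sum_{j=1}^Kj\ \ge\ \frac{c}{288}\,n^5\ln U. \qquad ∎$$

For $U\ge n/4$, this matches the $O(n^5\log(nU))$ upper bound of [15]. The algorithm in [14] needs only $O(n^4\log(nU))$ iterations, so these instances separate the two algorithms by a factor of $\Omega(n)$.
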